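\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ARI}{\mathit{ARI}}
\newcommand{\MARI}{\mathit{MARI}}
\newcommand{\DARI}{\mathit{DARI}}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\ha}{\widehat{\alpha}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\one}{\mathbf{1}}

\title{Debiasing the adjusted Rand Index -\\ Optimal bounds under the multinomial model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
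\maketitle

\begin{abstract}
When two clusterings are compared on a random sample of $n$ individuals, the Adjusted Rand Index ($\ARI$) estimates a population quantity. Sundqvist, Chiquet and Rigaill gave an unbiased estimator of the numerator of this quantity, and bounded the bias of the classical adjustment by $8/n$. In this work, we treat the full, normalized index, with no restriction on the number or the sizes of the clusters. First, we identify an explicit effective sample size $N$, which can be much smaller than $n$. Both the classical index and their modified index, once normalized, have a worst-case bias of order $1/N$. Second, we construct an estimator with bias $O(e^{-cN})$. It needs no knowledge of $N$, agrees with the $\ARI$ to first order, has mean squared error $O(1/N)$, and is computed in $O(n)$ operations. Third, we prove that the exponent of the bias and the mean squared error are both optimal, up to absolute constants, in a neighborhood of every joint distribution. Finally, we replace the bound $8/n$ by the exact range of the bias for every $n$. Its endpoints are asymptotically $-27/(64n)$ and $1/(4n)$.

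\medskip\noindent\textbf{Keywords} Clustering $\cdot$ Rand Index $\cdot$ Multinomial distribution $\cdot$ Bias reduction $\cdot$ Minimax estimation
\end{abstract}

\section{Introduction}

A clustering is commonly assessed by comparing it with reference labels, or with another clustering of the same data. A standard score for this purpose is the index of \citet{rand1971}, in the form given by \citet{hubert1985}. One subtracts the agreement expected by chance, then divides by a normalizing term so that identical clusterings score $1$. The result is the Adjusted Rand Index ($\ARI$).

Much of the statistical work on the $\ARI$ concerns unrelated clusterings: its moments under the permutation model \citep{romano2016}, the choice of a null model \citep{gates2017}, or the conditions under which an adjusted index is centered \citep{lippitt2026}. Dependent clusterings are conveniently described by the multinomial model \citep{morey1984,steinley2018}, in which the individuals are drawn independently from a population. The index then has a population value, and one can ask how well it is estimated.

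The closest work to ours is that of \citet{sundqvist2023}. They construct a modified index ($\MARI$) that is exactly unbiased, and prove that the chance term of Hubert and Arabie has a bias of at most $8/n$, whatever the number of clusters. Both results are about the \emph{numerator} of the index. However, the denominator is random too, and it is small when there are many clusters or when one cluster dominates. We will see that neither unbiasedness nor a uniform $O(1/n)$ bound survives the division.

General methods are available to reduce the bias of a smooth functional, based on resampling or on Taylor expansions and sample splitting \citep[see, e.g.,][]{withers1987,jiao2020,koltchinskii2023,chang2026}. For the reciprocal of a mean, \citet{moka2019} and \citet{chopin2024} estimate a geometric series term by term, from a random number of observations. We borrow this idea and the use of sample splitting. The difficulties here are that $n$ is fixed, that the number of cells is arbitrary, and that the denominator has an unknown and possibly vanishing scale. As \citet{chopin2024} point out, a pilot estimate of this scale can fail and ruin the variance. We know of no earlier result on the smallest achievable bias for the normalized $\ARI$.

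\begin{center}\S\end{center}

Let $\alpha$ and $\beta$ be the probabilities that two individuals share a cluster in the first and in the second clustering. We show that the problem is governed by the \emph{effective sample size}
\[
N=n\,\frac{(\alpha+\beta)/2-\alpha\beta}{\sqrt{\alpha+\beta}}.
\]
Our contributions are as follows, where $c$ and $C$ are absolute constants and $N\ge1$.
\begin{enumerate}
\item Construct an estimator of the normalized index with bias at most $Ce^{-cN}$ and mean squared error at most $C/N$, for all joint distributions at once (Theorem~\ref{thm:upper}). It is computed in $O(n)$ operations (Section~\ref{sec:impl}).
\item Prove matching lower bounds around every joint distribution. No estimator has a worst-case mean squared error below $c/N$, and no estimator of bounded risk has a worst-case bias below $e^{-O(N)}$ (Theorem~\ref{thm:lower}).
\item Replace the bound $8/n$ by the exact infimum and supremum of the bias for every $n$, and find the worst distribution with at most $K$ clusters on each side (Theorem~\ref{thm:exact}).
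\item Show that the normalized $\ARI$ and $\MARI$ both have a worst-case bias of exact order $1/N$ (Propositions~\ref{prop:ariupper} and~\ref{prop:arilower}). The gain in the first item is therefore exponential.
\end{enumerate}

\section{Statistical Model}

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $\|\cdot\|_s$ is the $L^s$ norm of a random variable.

\subsection{The indices and their population value}

A \emph{table} is a finitely supported probability distribution $\pi=(\pi_{k\ell})$ on $\mathbb N^2$. Its marginals are $p_k=\sum_\ell\pi_{k\ell}$ and $q_\ell=\sum_k\pi_{k\ell}$. The pairs of labels $(X_i,Y_i)$, $i=1,\dots,n$, are independent with law $\pi$. We set
\[
\alpha=\sum_kp_k^2,\qquad \beta=\sum_\ell q_\ell^2,\qquad \theta=\sum_{k,\ell}\pi_{k\ell}^2,\qquad \theta_0=\alpha\beta .
\]
The population index $\rho$ and the effective sample size $N$ are defined by
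\[
D=\frac{\alpha+\beta}{2}-\theta_0,\qquad \rho=\frac{\theta-\theta_0}{D},\qquad
\sigma=\sqrt{\alpha+\beta},\qquad w=\frac D\sigma,\qquad N=nw .
\]
We have
\begin{equation}\label{eq:D}
2D=\alpha(1-\beta)+\beta(1-\alpha)=\alpha(1-\alpha)+\beta(1-\beta)+(\alpha-\beta)^2 .
\end{equation}
Thus $D>0$ unless $\pi$ has a single cell, a case that we exclude whenever $\rho$ is involved. Since $D\le1/2$ and $D\le\sigma^2/2$,
\begin{equation}\label{eq:scales}
2w\le\sigma,\qquad 2w^2\le D,\qquad w\le1/2 .
\end{equation}

\begin{remark}
If $\alpha=\beta$, then $N=n(1-\alpha)\sqrt{\alpha/2}$. This is of order $n/\sqrt K$ for $K\ge2$ balanced clusters, and of order $n\epsilon$ when one cluster has mass $1-\epsilon$ with $\epsilon$ small.
\end{remark}

We need the sample versions of these quantities on subsets of the individuals. Let $S\subset\{1,\dots,n\}$ have $m\ge4$ elements, and put $A_{ij}=\one\{X_i=X_j\}$ and $B_{ij}=\one\{Y_i=Y_j\}$. Let $\ha$, $\hb$ and $\hth$ be the averages of $A_{ij}$, $B_{ij}$ and $A_{ij}B_{ij}$ over the pairs of $S$. Following \citet{sundqvist2023}, let $\hth_0$ be the average of $A_{ij}B_{i'j'}$ over the $6\binom m4$ ordered couples of disjoint pairs of $S$. Define
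\[
\hD=\frac{\ha+\hb}2-\ha\hb,\qquad U=\frac{\ha+\hb}2-\hth_0,\qquad V=\hth-\hth_0,\qquad \hs=\sqrt{\ha+\hb},
\]
and, with the convention $0/0=0$,
\[
\hw=\frac{\hD}{\hs},\qquad \ARI=\frac{\hth-\ha\hb}{\hD},\qquad \MARI=\frac VU .
\]
A subscript $S$ is added when the subset matters. In the theorems and propositions, $S$ is the whole sample. Disjoint pairs are independent, so that
\begin{equation}\label{eq:unbiased}
\E(V)=\theta-\theta_0,\qquad \E(U)=D .
\end{equation}
The first equality is the unbiasedness result of \citet{sundqvist2023}, who call $V$ itself the $\MARI$. Here the names $\ARI$ and $\MARI$ always refer to the normalized indices.

\begin{lemma}[Comparison of the two adjustments]\label{lem:det}
We have $|\rho|\le1$. For every sample, $|\hth-\ha\hb|\le\hD$, and $\Delta=\ha\hb-\hth_0$ satisfies
\[
|\Delta|\le\frac{2\hD}{m-2}.
\]
In particular $|\ARI|\le1$, and $|\MARI-\ARI|\le4/(m-4)$ for $m\ge5$.
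\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality and \eqref{eq:D},
\[
|\theta-\alpha\beta|=|\Cov(A_{12},B_{12})|\le\sqrt{\alpha(1-\alpha)\beta(1-\beta)}\le D .
\]
The same argument applies to a uniformly chosen pair of $S$.

The graph joining disjoint pairs of $S$ is the Kneser graph. Its eigenvalues are $\binom{m-2}2$ on the constant vectors, and $-(m-3)$ and $1$ on their orthogonal complement \citep[Section~9.4]{godsil2001}. Let $P$ be its adjacency matrix divided by $\binom{m-2}2$. For the inner product that averages over pairs,
\[
-\Delta=\langle A-\ha,\,P(B-\hb)\rangle .
\]
Hence $|\Delta|\le\frac2{m-2}\big(\ha(1-\ha)\hb(1-\hb)\big)^{1/2}\le\frac{2}{m-2}\hD$. If $\hD=0$, both indices are $0$. Otherwise $\MARI-\ARI=(1-\ARI)\Delta/(\hD+\Delta)$, which gives the last claim.
\end{proof}

\subsection{Fluctuations of the pair counts - preparing the bias correction}

The statistics $\ha$, $\hb$ and $\hth$ can be studied together. Let $r$ be one of $p$, $q$, $\pi$, and let $\xi_i$ be the corresponding label $X_i$, $Y_i$ or $(X_i,Y_i)$. Write $\kappa=\sum_xr_x^2$, and let $\widehat\kappa$ be the proportion of pairs of $S$ with $\xi_i=\xi_j$. The decomposition of \citet{hoeffding1948} reads
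\begin{equation}\label{eq:hoeffding}
\widehat\kappa-\kappa=\frac2m\sum_{i\in S}(r_{\xi_i}-\kappa)+R,\qquad
R=\frac1{m(m-1)}\sum_{i\ne j}h(\xi_i,\xi_j),
\end{equation}
where $h(x,x')=\one\{x=x'\}-r_x-r_{x'}+\kappa$ satisfies $\E h(x,\xi_1)=0$. We set
\[
\zeta=\Var(r_{\xi_1})=\sum_xr_x^3-\kappa^2,\qquad \mu=\max\big(\max_kp_k,\ \max_\ell q_\ell\big)\le\sigma .
\]

\begin{lemma}[Second moments]\label{lem:var}
In each of the three cases, $\kappa(1-\kappa)\le2D$ and $\zeta\le\mu\kappa(1-\kappa)$. Moreover $\E h(\xi_1,\xi_2)^2\le2D$, $\|R\|_2\le2D/(mw)$, and
\begin{equation}\label{eq:simpson}
\Var(\widehat\kappa)=\frac{2\kappa(1-\kappa)+4(m-2)\zeta}{m(m-1)} .
\end{equation}
\end{lemma}

\begin{proof}
For $\alpha$ and $\beta$ the first bound follows from \eqref{eq:D}. For $\theta$, combine \eqref{eq:D} with $\theta\le\min(\alpha,\beta)$ and $1-\theta\le(1-\alpha)+(1-\beta)$. Next, $\zeta\le\kappa(\mu-\kappa)\le\mu\kappa(1-\kappa)$. The terms of \eqref{eq:hoeffding} attached to individuals and to unordered pairs are orthogonal, and $\E h^2=\kappa(1-\kappa)-2\zeta$. This gives \eqref{eq:simpson}, a formula due to \citet{simpson1949}. It also gives $\E R^2\le8D/m^2$, which is at most $4D^2/(mw)^2$ by \eqref{eq:scales}.
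\end{proof}

For the tails we use Theorem~3.3 of \citet{gine2000}, with the decoupling inequality of \citet{delapena1995}. After bounding the operator norm of the kernel by its $L^2$ norm, it takes the following form. Let the $\xi_i$ be independent and identically distributed. Let $h$ be symmetric, with $\E h(x,\xi_1)=0$ and $\E h(x,\xi_1)^2\le b^2$ for all $x$, $|h|\le a$, and $\E h(\xi_1,\xi_2)^2\le s^2$. Then, for $y\ge1$,
\begin{equation}\label{eq:glz}
\PP\Big(\Big|\sum_{1\le i\ne j\le m}h(\xi_i,\xi_j)\Big|>C\big(msy+\sqrt m\,b\,y^{3/2}+ay^2\big)\Big)\le Ce^{-y}.
\end{equation}
Related tail bounds for $\widehat\kappa$ were obtained by \citet{skorski2020}. Put
\[
Z=|\ha-\alpha|+|\hb-\beta|+|\hth-\theta| .
\]
The partial derivatives of $(a,b)\mapsto(a+b)/2-ab$ are bounded by $1/2$ on $[0,1]^2$. Hence
\begin{equation}\label{eq:lip}
|\hD-D|\le Z/2,\qquad|\hs^2-\sigma^2|\le Z .
\end{equation}

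\begin{lemma}[Concentration]\label{lem:conc}
The following bounds hold for every table.
\begin{enumerate}
\item[(i)] $\PP(Z>D/2)\le Ce^{-cmw}$.
\item[(ii)] If $mw\ge1/5$, then $\|Z\|_4\le CD/\sqrt{mw}$.
\item[(iii)] If $u\ge w$, then $\PP(\hw>Cu)\le Ce^{-mu}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that, for all $u>0$,
\begin{equation}\label{eq:tail}
\PP\Big(Z>C\big(\sigma\sqrt{wu}+\sigma u+u^2\big)\Big)\le Ce^{-mu}.
\end{equation}
This is trivial for $mu<1$ if $C\ge e$, so assume $mu\ge1$. The variables $r_{\xi_i}$ lie in $[0,\sigma]$ and have variance $\zeta\le2\sigma D=2\sigma^2w$. By Bernstein's inequality, the linear term of \eqref{eq:hoeffding} is bounded by $C(\sigma\sqrt{wu}+\sigma u)$ with probability at least $1-2e^{-mu}$. For the kernel we have $|h|\le2$, $\E h^2\le\sigma^2$ and
\[
\E h(x,\xi_1)^2=\Var\big(\one\{\xi_1=x\}-r_{\xi_1}\big)\le r_x+\sum_{x'}r_{x'}^3\le2\sigma .
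\]
So \eqref{eq:glz} with $y=mu$ gives $|R|\le C(\sigma u+\sigma^{1/2}u^{3/2}+u^2)\le C(\sigma u+u^2)$ with probability at least $1-Ce^{-mu}$. This proves \eqref{eq:tail}.

Taking $u=xw$ and using \eqref{eq:scales}, we get $\PP\big(Z/D>C(\sqrt x+x+x^2)\big)\le Ce^{-mwx}$. A small constant $x$ gives (i), and integration gives (ii).

For (iii), let $u\ge w$. By \eqref{eq:tail}, with probability at least $1-Ce^{-mu}$ we have $Z\le C_1(\sigma u+u^2)$, where $C_1\ge1$ is absolute. If $u\le\sigma/(4C_1)$, then $Z\le2C_1\sigma u\le\sigma^2/2$. By \eqref{eq:lip}, $\hs^2\ge\sigma^2/2$ and $\hD\le(1+C_1)\sigma u$, so that $\hw\le Cu$. If $u>\sigma/(4C_1)$, then $2\hw\le\hs\le\sqrt{\sigma^2+Z}\le Cu$.
\end{proof}

We now linearize the indices. Define
\[
W=\frac{V-\rho U}{D},\qquad W'=\frac{\hth-\ha\hb-\rho\hD}{D}=W-\frac{(1-\rho)\Delta}{D}.
\]
By \eqref{eq:unbiased}, $\E(W)=0$. By Lemma~\ref{lem:det}, $(\ARI-\rho)\hD=DW'$ even when $\hD=0$, so that
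\begin{equation}\label{eq:identity}
\ARI-\rho=W'+(\ARI-\rho)(1-\hD/D).
\end{equation}
With $c_1=(1-\rho)\beta+\rho/2$ and $c_2=(1-\rho)\alpha+\rho/2$, consider the centered functions
\begin{align*}
\psi(k,\ell)&=\frac2D\big[(\pi_{k\ell}-\theta)-c_1(p_k-\alpha)-c_2(q_\ell-\beta)\big],\\
\chi(k,\ell)&=\frac1D\big[(1-2\beta)(p_k-\alpha)+(1-2\alpha)(q_\ell-\beta)\big],
\end{align*}
and denote by $\bar\psi$ and $\bar\chi$ their averages over the individuals of $S$.

\begin{lemma}[Linear approximation]\label{lem:lin}
Assume that $mw\ge1/5$ and put $\varepsilon=(mw)^{-1/2}$.
\begin{enumerate}
\item[(i)] The variables $\hD/D-1$, $U/D-1$, $W$ and $\ARI-\rho$ have $L^4$ norm at most $C\varepsilon$.
\item[(ii)] The variables $\hD/D-1-\bar\chi$, $W-\bar\psi$ and $\ARI-\rho-\bar\psi$ have $L^2$ norm at most $C\varepsilon^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $\varepsilon\le\sqrt5$. We have $|\hD/D-1|\le Z/(2D)$ and $|W'|\le3Z/(2D)$, while $\|Z\|_4\le CD\varepsilon$ by Lemma~\ref{lem:conc}. Lemma~\ref{lem:det} then gives
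\begin{equation}\label{eq:Delta}
\|\Delta\|_4\le CD/m\le CD\varepsilon^2 .
\end{equation}
As $U=\hD+\Delta$, the first three bounds of (i) follow. The fourth follows from \eqref{eq:identity} and $|\ARI-\rho|\le2$.

For (ii), expand
\begin{align*}
\hD-D&=(\tfrac12-\beta)(\ha-\alpha)+(\tfrac12-\alpha)(\hb-\beta)-(\ha-\alpha)(\hb-\beta),\\
DW'&=(\hth-\theta)-c_1(\ha-\alpha)-c_2(\hb-\beta)-(1-\rho)(\ha-\alpha)(\hb-\beta).
\end{align*}
All coefficients are bounded. The product $(\ha-\alpha)(\hb-\beta)$ has $L^2$ norm at most $\|Z\|_4^2\le CD\varepsilon^2$. Substitute \eqref{eq:hoeffding} in the other terms. The linear parts add up to $D\bar\chi$ and $D\bar\psi$, and each remainder satisfies $\|R\|_2\le2D\varepsilon^2$. This proves the first bound and $\|W'-\bar\psi\|_2\le C\varepsilon^2$. We pass to $W$ by \eqref{eq:Delta}, and to the $\ARI$ by \eqref{eq:identity} and (i).
\end{proof}

\subsection{A debiased version of the Adjusted Rand Index}

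The index $\rho$ is the root of $x\mapsto\E(V-xU)$. We look for this root by stochastic approximation \citep{robbins1951}, with a constant step and a new block of individuals at each step. Blocks of size about $1/w$ are enough to keep the recursion stable. The sample contains about $N$ such blocks, and each of them divides the bias by a constant.

\paragraph{A new estimator.}
Let $n\ge16$, and let $\Lambda\ge2$ be an absolute constant, fixed in the proof below. Split the individuals, regardless of their labels, into four sets $S_1,\dots,S_4$ of sizes at least $\lfloor n/4\rfloor\ge n/5$. If $\hD_{S_1}=0$, set $J=0$ and $T_4=0$. Otherwise proceed as follows.
\begin{enumerate}
\item From the pilot sample $S_1$, compute
\[
g=1/\hD_{S_1},\qquad m=\lceil\Lambda/\hw_{S_1}\rceil,\qquad J=\lfloor|S_2|/m\rfloor,\qquad x_0=\ARI_{S_1}.
\]
Since $\hw\le1/2$, we have $m\ge4$.
\item Let $I_1,\dots,I_J$ be consecutive disjoint blocks of size $m$ in $S_2$. Let $I_{J+1}=S_3$ and $I_{J+2}=S_4$.
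\item For $j=1,\dots,J+2$, set $x_j=x_{j-1}+g\,(V_{I_j}-x_{j-1}U_{I_j})$.
\item Let $T_4$ be the point of $[-2^J,2^J]$ closest to $x_{J+2}$.
\end{enumerate}
Define $T_1,T_2,T_3$ by permuting the four sets cyclically, so that $S_j$ is used last in $T_j$. The debiased index is
\[
\DARI=\sum_{j=1}^4\frac{|S_j|}{n}\,T_j .
\]
The two large final blocks and the averaging restore the precision of the $\ARI$. The truncation protects against a misleading pilot.

\begin{theorem}[Bias and risk of the $\DARI$]\label{thm:upper}
There are absolute constants $\Lambda,c,C$ such that, for every $n\ge16$ and every table with $N\ge1$,
\[
|\E(\DARI)-\rho|\le Ce^{-cN},\qquad
\E(\DARI-\rho)^2\le\frac CN,\qquad
\E(\DARI-\ARI)^2\le\frac C{N^2}.
\]
\end{theorem}

\begin{proof}
We study $T_4$; the other three terms are treated in the same way. Write $\E'$ and $\|\cdot\|'$ for the expectation and the $L^2$ norm given the labels in $S_1$. Under this conditioning $g$, $m$, $J$ and $x_0$ are fixed, and the blocks are independent. Let $G=\{Z_{S_1}\le D/2\}$. By Lemma~\ref{lem:conc}, $\PP(G^c)\le Ce^{-c_0N}$ with $c_0>0$ absolute. The constants of the first two steps do not depend on $\Lambda$.

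\emph{Step 1: a misleading pilot.}
Lemma~\ref{lem:conc}(iii) with $u=w+5y/n$ gives an absolute $C_2$ such that $\PP\big(n\hw_{S_1}>C_2(N+y)\big)\le Ce^{-y}$ for all $y\ge0$. Hence
\[
\E\exp(\lambda n\hw_{S_1})\le Ce^{\lambda C_2N}\qquad\text{for }0\le\lambda\le1/(2C_2).
\]
Take $\lambda=(\log16)/\Lambda$, with $\Lambda$ so large that $\lambda C_2\le\min(1,c_0)/2$. Since $J\le n\hw_{S_1}/\Lambda$, we get $\E(16^J)\le Ce^{c_0N/2}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bad}
\E\big(4^J\one_{G^c}\big)\le Ce^{-c_0N/4}.
\end{equation}

\emph{Step 2: stability.}
On $G$, \eqref{eq:lip} gives $|\hD_{S_1}-D|\le D/4$ and $|\hs_{S_1}^2-\sigma^2|\le\sigma^2/4$. Therefore $w/2\le\hw_{S_1}\le2w$, and
\begin{equation}\label{eq:good}
|1-gD|\le\frac13,\qquad\frac\Lambda2\le mw\le3\Lambda,\qquad J\ge\frac N{15\Lambda}-1 .
\end{equation}
The errors $e_j=x_j-\rho$ satisfy $|e_0|\le2$ and
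\begin{equation}\label{eq:rec}
e_j=(1-gU_{I_j})\,e_{j-1}+gD\,W_{I_j}.
\end{equation}
For $j\le J$, Lemma~\ref{lem:lin}(i) gives $\|1-gU_{I_j}\|'\le1/3+C\Lambda^{-1/2}$ and $\|gDW_{I_j}\|'\le C\Lambda^{-1/2}$. We now fix $\Lambda$, large enough for Step~1 and for these two bounds to be at most $1/2$ and $1$ respectively. As $U_{I_j}$ and $e_{j-1}$ are conditionally independent, $\|e_j\|'\le\frac12\|e_{j-1}\|'+1$. By induction, $\|e_J\|'\le2$ on $G$.

\emph{Step 3: the two final blocks.}
On $G$, put $a=|1-gD|+N^{-1/2}\le4/3$. For $j\in\{J+1,J+2\}$, Lemma~\ref{lem:lin}(i) gives $\|1-gU_{I_j}\|'\le Ca$ and $\|W_{I_j}\|'\le Ca$. By \eqref{eq:rec}, first $\|e_{J+1}\|'\le Ca$, and then
\[
\|e_{J+2}-W_{S_4}\|'=\big\|(1-gU_{S_4})e_{J+1}+(gD-1)W_{S_4}\big\|'\le Ca^2 .
\]
In particular $\|x_{J+2}\|'\le C$ on $G$. Also $|1-gD|\le Z_{S_1}/D$ on $G$, so that $\E(a^4\one_G)\le C/N^2$ by Lemma~\ref{lem:conc}(ii). Lemma~\ref{lem:lin}(ii) shows that $W_{S_4}$ is within $C/N$ of $\ARI_{S_4}-\rho$ in $L^2$. Thus
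\begin{equation}\label{eq:close}
\big\|(x_{J+2}-\ARI_{S_4})\one_G\big\|_2\le C/N .
\end{equation}

\emph{Step 4: the bias.}
By \eqref{eq:unbiased} and \eqref{eq:rec}, $\E'(e_{J+2})=(1-gD)^{J+2}e_0$. The truncation satisfies $|T_4-x_{J+2}|\le2^{-J}x_{J+2}^2$. Using \eqref{eq:good}, we obtain on $G$
\[
|\E'(T_4)-\rho|\le2\cdot3^{-J}+C2^{-J}\le Ce^{-cN}.
\]
On $G^c$ we use $|T_4-\rho|\le2^{J+1}$ and \eqref{eq:bad}. Hence $|\E(T_4)-\rho|\le Ce^{-cN}$, and the first claim follows by averaging.

\emph{Step 5: the risk.}
The interval $[-2^J,2^J]$ contains $\ARI_{S_4}$, so the truncation cannot increase the distance to $\ARI_{S_4}$. After truncation, this distance is also at most $2^{J+1}$. By \eqref{eq:close} and \eqref{eq:bad}, $\|T_4-\ARI_{S_4}\|_2\le C/N$. Lemma~\ref{lem:lin}(ii) then gives $\|T_j-\rho-\bar\psi_{S_j}\|_2\le C/N$ for each $j$. The weighted average of the $\bar\psi_{S_j}$ is the average $\bar\psi$ over the whole sample. Lemma~\ref{lem:lin}, applied to the whole sample, now yields $\|\DARI-\ARI\|_2\le C/N$ and $\|\DARI-\rho\|_2\le C/\sqrt N$.
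\end{proof}

\begin{remark}
The theorem implies that the mean squared errors of the $\DARI$ and of the $\ARI$ differ by $O(N^{-3/2})$. For a fixed table, $\sqrt n(\DARI-\rho)$ and $\sqrt n(\ARI-\rho)$ have the same limit law $\mathcal N(0,\E\psi^2)$.
\end{remark}

\subsection{The effective sample size cannot be improved}

We show that $N$ is the right quantity around every table $\pi$. We use the neighborhood obtained by changing a small fraction of the population:
\[
\mathcal B(\pi)=\big\{(1-t)\pi+t\nu:\ 0\le t\le t_0,\ \nu\text{ a table}\big\},\qquad t_0=w/20 .
\]
The table $\nu$ may use new labels; two on each side will be enough. For a given $\nu$ and a complex number $z$, put $\pi_z=(1-z)\pi+z\nu$. Substituting $\pi_z$ in the definitions gives polynomials $\alpha(z)$, $\beta(z)$, $\theta(z)$ and $D(z)$. Symbols without an argument refer to $\pi$.

\begin{lemma}[Stability]\label{lem:stab}
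We have $|D(z)-D|\le D/9$ for $|z|\le t_0$, and $|D(z)|\le CD$ for $|z|\le2000w$. Every table of $\mathcal B(\pi)$ has an effective sample size between $0.8N$ and $1.2N$.
\end{lemma}

\begin{proof}
Let $p'$ be the first marginal of $\nu$. Then
\[
\alpha(z)-\alpha=2z\big(\langle p,p'\rangle-\alpha\big)+z^2\sum_k(p'_k-p_k)^2,
\]
where $\langle p,p'\rangle=\sum_kp_kp'_k$ and $\alpha$ both lie in $[0,\sigma]$. Write $|z|=xw$ and $y=2x+x^2$. By \eqref{eq:scales}, $|\alpha(z)-\alpha|\le2\sigma|z|+2|z|^2\le yD$, and likewise for $\beta$. Expanding $D(z)$ as in Lemma~\ref{lem:lin} gives $|D(z)-D|\le(y+y^2/2)D$. For $x\le1/20$ we have $y+y^2/2<1/9$, and also $|\alpha(z)+\beta(z)-\sigma^2|\le2yD\le\sigma^2/9$. The three claims follow.
\end{proof}

\begin{lemma}[A pole at distance of order $w$]\label{lem:pole}
For every $\pi$ there are tables $\nu^1,\nu^2$ with the same marginals, hence the same polynomial $D(z)$, such that the difference $Q(z)=\theta^1(z)-\theta^2(z)$ has the following properties.
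\begin{enumerate}
\item[(i)] $Q(t_0)\ge cD$, $0\le Q(t_0/2)\le0.6\,Q(t_0)$, and $|Q(z)|\le CD$ for $|z|\le2000w$.
\item[(ii)] $D(z)$ has a root $z_*$ with $|z_*|\le1000w$ and $|Q(z_*)|\ge cD$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $D(z)=D+\sum_{j=1}^4d_jz^j$. In both cases below this polynomial is not constant, and we take for $z_*$ a root of smallest modulus. Lemma~\ref{lem:stab} and the factorization of $D(z)$ give
\begin{equation}\label{eq:root}
|z_*|\ge t_0,\qquad |d_j|\,|z_*|^j\le\binom4jD\quad(1\le j\le4).
\end{equation}

\emph{Case 1: $\min(\alpha,\beta)\ge0.99$.}
Here $D\le0.01$ and $w\le D\le\sqrt2\,w$. The largest cell, say $(1,1)$, has mass $\pi_{11}\ge\theta\ge\alpha+\beta-1\ge0.98$. Let $*$ be an unused label. Take $\nu^1$ uniform on $\{(1,1),(*,*)\}$ and $\nu^2$ uniform on $\{(1,*),(*,1)\}$. Then $Q(z)=\pi_{11}z(1-z)$, and (i) follows since $t_0\le1/40$. Furthermore $\alpha'(0)=p_1-2\alpha\le-0.98$, and likewise for $\beta$, so that
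\[
d_1=(\tfrac12-\beta)\alpha'(0)+(\tfrac12-\alpha)\beta'(0)\ge0.96 .
\]
By \eqref{eq:root}, $t_0\le|z_*|\le5D\le\min(8w,\,0.05)$. This gives (ii).

\emph{Case 2: $\min(\alpha,\beta)<0.99$.}
By \eqref{eq:D}, $2D\ge0.01\max(\alpha,\beta)\ge\sigma^2/200$. Hence $w\ge\sigma/400$ and $2w^2\le D\le400w^2$. Choose two unused rows and two unused columns. Take $\nu^1$ uniform on the diagonal of this $2\times2$ block, and $\nu^2$ uniform on the whole block. Then $Q(z)=z^2/4$, which gives (i) and $|Q(z_*)|\ge t_0^2/4\ge cD$. From $\alpha(z)=\alpha(1-z)^2+z^2/2$ and the same formula for $\beta$, we find
\[
d_2=\tfrac12-6\alpha\beta,\qquad d_4=-(\alpha+\tfrac12)(\beta+\tfrac12).
\]
If $\alpha\beta\le1/24$, then $d_2\ge1/4$, and \eqref{eq:root} gives $|z_*|^2\le24D\le9600w^2$. Otherwise $\sigma^2\ge2\sqrt{\alpha\beta}>0.4$, so that $1000w>1.5$. As $|d_4|\ge1/4$, \eqref{eq:root} gives $|z_*|^4\le4D\le2$. In both situations $|z_*|\le1000w$.
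\end{proof}

The expectation of an estimator is a polynomial in the cell probabilities, so its bias is the error of a polynomial approximation \citep[see][]{paninski2003}. We bound this error from below by analytic continuation to the pole. Complex analysis is used for other statistical lower bounds by \citet{polyanskiy2017}. For the mean squared error we use a two-point argument in the manner of \citet{brown1996}.

\begin{theorem}[Local lower bounds]\label{thm:lower}
Let $\pi$ be any table with $N\ge1$, and let $T$ be any estimator based on $n$ individuals. Put
\[
\mathcal R=\sup_{\pi'\in\mathcal B(\pi)}\E_{\pi'}\big(T-\rho(\pi')\big)^2,\qquad
b=\sup_{\pi'\in\mathcal B(\pi)}\big|\E_{\pi'}(T)-\rho(\pi')\big| .
\]
Then $\mathcal R\ge c/N$. Moreover, if $\mathcal R\le M$ with $M\ge1$, then $b\ge(Me^N)^{-C}$.
\end{theorem}

\begin{proof}
We may assume that $T$ is not randomized, by taking its conditional expectation given the data. For any table $\nu$, any $t\in(0,1)$ and any complex $z$, summing over the support of $\pi_t$ gives
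\begin{equation}\label{eq:chi}
\sum\frac{|\pi_z|^2}{\pi_t}=1+|z-t|^2\sum\frac{(\nu-\pi)^2}{\pi_t}\le1+\frac{|z-t|^2}{t(1-t)} .
\end{equation}
Here we used $(\nu-\pi)^2\le\nu^2+\pi^2$ and $\pi_t\ge\max(t\nu,(1-t)\pi)$ in each cell. For $n$ individuals the left side is raised to the power $n$. Consider the two families $\pi^1_t,\pi^2_t$ given by Lemma~\ref{lem:pole}. Their indices satisfy $\rho^1(t)-\rho^2(t)=Q(t)/D(t)$.

\emph{The risk.}
By Lemmas~\ref{lem:stab} and~\ref{lem:pole},
\[
\frac{Q(t_0)}{D(t_0)}-\frac{Q(t_0/2)}{D(t_0/2)}\ge\Big(\frac9{10}-0.6\cdot\frac98\Big)\frac{Q(t_0)}D\ge c .
\]
So in one of the two families the index varies by at least $c/2$ between $t_0/2$ and $t_0$. Cut this interval into $k=\lceil\sqrt N\rceil$ equal parts. One part $[t,t']$ satisfies $|\rho(t')-\rho(t)|\ge c/(2k)$. We also have $n(t'-t)^2/(t(1-t))\le nt_0/k^2\le1/20$. By the Cauchy--Schwarz inequality and \eqref{eq:chi},
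\[
\frac c{2k}\le\E_{t'}|T-\rho(t')|+\E_{t'}|T-\rho(t)|\le(1+e^{1/40})\sqrt{\mathcal R}.
\]
This is the first claim.

\emph{The bias.}
Let $f^i(z)$ be the polynomial that equals $\E_{\pi^i_z}(T)$ for $z\in[0,1]$. At $t_0$, the second moment of $T$ is at most $4M$ in both families. The Cauchy--Schwarz inequality and \eqref{eq:chi} with $t=t_0$ give
\[
|f^i(z)|\le2\sqrt M\exp\Big(\frac{n|z-t_0|^2}{2t_0(1-t_0)}\Big)\le2\sqrt M\,e^{CN}\qquad(|z|\le2000w).
\]
Consider the polynomial
\[
F(u)=\frac{D(wu)\big(f^1(wu)-f^2(wu)\big)-Q(wu)}{D}.
\]
By Lemmas~\ref{lem:stab} and~\ref{lem:pole}, it has three properties:
\begin{itemize}
\item $|F|\le H$ on the disc $|u|\le2000$, where $H=C\sqrt Me^{CN}\ge1$;
\item $|F|\le3b$ on the segment $[0,1/20]$;
\item $|F(u_*)|\ge c$ at $u_*=z_*/w$, and $|u_*|\le1000$.
\end{itemize}
The two-constants theorem \citep[Section~4.3]{ransford1995} states that the first two properties imply $|F(u)|\le(3b)^{\omega(u)}H^{1-\omega(u)}$. Here $\omega$ is the continuous function on the disc that equals $1$ on the segment, equals $0$ on the circle, and is harmonic elsewhere. It is positive in the open disc, so its minimum $\omega_0$ over $|u|\le1000$ is a positive absolute constant. Hence either $3b\ge1$, or $c\le(3b)^{\omega_0}H$. Since $Me^N\ge e$, both alternatives give $b\ge(Me^N)^{-C}$.
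\end{proof}

\begin{remark}
Let $n\ge16$ and $N\ge2$. By Lemma~\ref{lem:stab}, Theorem~\ref{thm:upper} applies on the whole of $\mathcal B(\pi)$. A single estimator therefore attains both lower bounds around every such table, up to the values of the constants. Allowing a risk as large as $e^N$ would still not reduce the bias below $e^{-CN}$.
\end{remark}

\section{Implementation}\label{sec:impl}

Let $n_{k\ell}$ be the contingency table of a set of $m$ individuals, with margins $n_{k.}$ and $n_{.\ell}$. Put
\[
s_1=\sum_k\binom{n_{k.}}2,\qquad s_2=\sum_\ell\binom{n_{.\ell}}2,\qquad s_{12}=\sum_{k,\ell}\binom{n_{k\ell}}2 .
\]
Dividing these by $\binom m2$ gives $\ha$, $\hb$ and $\hth$. The count of quadruplets of \citet{sundqvist2023} can be written
\[
6\binom m4\hth_0=s_1s_2+s_{12}-\sum_{k,\ell}n_{k\ell}(n_{k.}-1)(n_{.\ell}-1).
\]
As they observe, only nonempty cells matter, and these are found by sorting. Code the labels in $\{1,\dots,n\}$. Once the pilot has fixed the blocks, a radix sort on (block, $X_i$, $Y_i$) and another on (block, $Y_i$) produce the counts of all blocks together. The recursion has at most $n$ steps. The $\DARI$ thus takes $O(n)$ arithmetic operations and $O(n)$ space, whatever the number of clusters.

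\begin{remark}
The $\DARI$ depends on the order of the individuals. Its average over all orders is its conditional expectation given the contingency table. By Jensen's inequality, this average also satisfies the three bounds of Theorem~\ref{thm:upper}, although we claim no fast algorithm for it.
\end{remark}

\section{Hubert and Arabie's ARI}

We return to the classical index. We first determine the range of the bias of its chance term, then study the effect of the normalization.

\subsection{Exact range of the bias of the adjustment}

For $n\ge2$, the quantity bounded by $8/n$ in \citet[Section~4.2 of the arXiv version]{sundqvist2023} is
\begin{equation}\label{eq:bias}
\bias_n=\theta_0-\E(\ha\hb)=-\Cov(\ha,\hb)=\frac{2(\theta_0-\theta)+4(n-2)(\theta_0-\tau)}{n(n-1)},
\end{equation}
where $\tau=\sum_{k,\ell}\pi_{k\ell}p_kq_\ell$. The last expression is theirs. It follows from the fact that $\E(A_{ij}B_{i'j'})$ equals $\theta$, $\tau$ or $\theta_0$ when the two pairs share two, one or no individuals.

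\begin{lemma}[Least possible overlap]\label{lem:overlap}
Let $t=\theta_0^{1/4}$ and $x_+=\max(x,0)$. Then $\tau\ge t^2(2t-1)_+$ and $\theta\ge(2t-1)_+^2$.
\end{lemma}

\begin{proof}
We have $p_k\le\sqrt\alpha$ and $q_\ell\le\sqrt\beta$, so that
\[
0\le\sum_{k,\ell}\pi_{k\ell}(\sqrt\alpha-p_k)(\sqrt\beta-q_\ell)=\tau-t^2(\sqrt\alpha+\sqrt\beta-1).
\]
As $\sqrt\alpha+\sqrt\beta\ge2t$ and $\tau\ge0$, the first bound follows. The Cauchy--Schwarz inequality gives $\tau\le t^2\sqrt\theta$, hence the second.
\end{proof}

\begin{theorem}[Range of the bias]\label{thm:exact}
Let $n\ge2$.
\begin{enumerate}
\item[(i)] Over the tables with at most $K\ge2$ rows and columns,
\[
\max|\bias_n|=\max_{1/K\le t\le1}\frac{2a(1-a)+4(n-2)\,t(1-t)(t-u)^2}{n(n-1)},
\]
where $u=(1-t)/(K-1)$ and $a=t^2+(K-1)u^2$. The maximum is attained by a diagonal table with entries $(t,u,\dots,u)$.
\item[(ii)] Over all tables, $\inf\bias_n=-b_n^-$ and $\sup\bias_n=b_n^+$, where
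\begin{align*}
b_n^-&=\max_{0\le t\le1}\frac{2t^2(1-t^2)+4(n-2)\,t^3(1-t)}{n(n-1)},\\
b_n^+&=\max_{1/2\le t\le1}\frac{2\big(t^4-(2t-1)^2\big)+4(n-2)\,t^2(1-t)^2}{n(n-1)}.
\end{align*}
\item[(iii)] We have $nb_n^+\to1/4$, and
\[
\frac{27}{64n}\le\sup|\bias_n|=b_n^-\le\frac{27}{64n}+\frac5{64n(n-1)}\le\frac1{2n}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:bias}, $|\bias_n|\le\max\big(\Var(\ha),\Var(\hb)\big)$, and $\bias_n=-\Var(\ha)$ for a diagonal table. The extreme absolute value and the infimum are therefore both found by maximizing \eqref{eq:simpson} with $m=n$; that formula holds for all $m\ge2$. For a fixed $\alpha$, this amounts to maximizing $\sum_kp_k^3$, which is a classical moment problem.

For (i), choose $t\in[1/K,1]$ such that $a=\alpha$. The function $x\mapsto x^2+(1-x)^2/(K-1)$ increases on $[1/K,1]$, and its value at $\max_kp_k$ is at most $\alpha$. Hence all $p_k\le t$, and
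\[
\sum_{k=1}^K(p_k-t)(p_k-u)^2\le0,
\]
with equality for $p=(t,u,\dots,u)$. The left side is $\sum_kp_k^3$ plus a function of $K$ and $\alpha$. So this vector is a maximizer, and it has $\zeta=t(1-t)(t-u)^2$.

Without a bound on $K$, put $t=\sqrt\alpha$. Then $\zeta\le t^3-t^4$, so that $\Var(\ha)\le b_n^-$. Letting $K\to\infty$ in the diagonal tables above shows that $\sup|\bias_n|=-\inf\bias_n=b_n^-$.

For the supremum, put $t=\theta_0^{1/4}$. Lemma~\ref{lem:overlap} and \eqref{eq:bias} give
\[
n(n-1)\,\bias_n\le2\big(t^4-(2t-1)_+^2\big)+4(n-2)\big(t^4-t^2(2t-1)_+\big).
\]
The right side increases on $[0,1/2]$, and on $[1/2,1]$ it is the numerator in the definition of $b_n^+$. So $\bias_n\le b_n^+$. Conversely, for $t\in[1/2,1]$, take $\pi_{11}=2t-1$ and $\pi_{1k}=\pi_{k1}=(1-t)/(K-1)$ for $2\le k\le K$. As $K\to\infty$ we have $\theta_0\to t^4$, $\theta\to(2t-1)^2$ and $\tau\to t^2(2t-1)$. This proves (ii).

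For (iii), use $t^2(1-t^2)\le1/4$ and $t^3(1-t)\le27/256$ for the upper bound, and $t=3/4$ for the lower bound. The limit of $nb_n^+$ is $4\max_tt^2(1-t)^2=1/4$.
\end{proof}

\begin{remark}
The two extremal families are Scenarios~1 and~3 in the numerical study of \citet{sundqvist2023}. The theorem shows that they are the worst cases among all tables, one for each sign.
\end{remark}

\subsection{Study of the bias after normalization}

\paragraph{The bias is at most of order $1/N$.}
For the $\ARI$ we can give explicit constants.

\begin{prop}\label{prop:ariupper}
Let $n\ge5$ and
\[
v=\frac1D\Big(\frac{8\mu}n+\frac4{n(n-1)}\Big)\le\frac8N+\frac4{N^2}.
\]
For every table, $\E(\ARI-\rho)^2\le21v$ and $|\E(\ARI)-\rho|\le4v$. The bias of the $\MARI$ is at most $4v+4/(n-4)$ in absolute value.
\end{prop}

\begin{proof}
The bound on $v$ follows from $\mu\le\sigma$ and \eqref{eq:scales}. By Lemma~\ref{lem:var} and \eqref{eq:D}, both $\Var(\hth)$ and $\Var(\ha)+\Var(\hb)$ are at most $D^2v$. Hence $\|\ha-\alpha\|_2+\|\hb-\beta\|_2\le D\sqrt{2v}$ and $\|1-\hD/D\|_2\le\sqrt{v/2}$.

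As a function of $(\hth,\ha,\hb)$, the quantity $DW'$ vanishes at $(\theta,\alpha,\beta)$, and its partial derivatives are bounded by $1$, $3/2$ and $3/2$ on $[0,1]^3$. So $\|W'\|_2\le(1+\frac32\sqrt2)\sqrt v$. By \eqref{eq:identity} and $|\ARI-\rho|\le2$,
\[
\|\ARI-\rho\|_2\le\big(1+\tfrac52\sqrt2\big)\sqrt v\le\sqrt{21v}.
\]
Finally, $|\E(W')|=(1-\rho)|\Cov(\ha,\hb)|/D\le Dv\le v/2$. Taking expectations in \eqref{eq:identity} bounds the bias by $v/2+v\sqrt{21/2}\le4v$. For the $\MARI$, apply Lemma~\ref{lem:det}.
\end{proof}

\paragraph{This order is attained by both indices.}
It is enough to split one cluster into two unequal parts.

\begin{prop}\label{prop:arilower}
There is an absolute constant $C_0$ such that, whenever $C_0\le x\le n/C_0$, some table satisfies $x\le N\le2x$ and
\[
\max\big(\E(\ARI),\,\E(\MARI)\big)\le\rho-\frac1{60x}.
\]
\end{prop}

\begin{proof}
Suppose that $N\ge1$. We have $\E(W')=O(1/n)$ by \eqref{eq:Delta} and $\E(W)=0$. Taking expectations in \eqref{eq:identity} and using Lemma~\ref{lem:lin}, we get
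\begin{equation}\label{eq:expansion}
\E(\ARI)-\rho=-\frac{\E(\psi\chi)}n+O\big(n^{-1}+N^{-3/2}\big),
\end{equation}
uniformly over tables. By Lemma~\ref{lem:det}, the same expansion holds for the $\MARI$.

Let $t=x/n$. Take $\pi_{11}=2t$ and $\pi_{12}=t$. Spread the remaining mass equally over at least $t^{-3}$ cells, each alone in its row and in its column. Up to errors $O(t^3)$, we have $\alpha=9t^2$, $\beta=\theta=5t^2$ and $D=7t^2$. Thus $\rho=5/7+O(t)$ and $N=\sqrt{7/2}\,x\,(1+O(t))$. Up to errors $O(1)$, the functions $\psi$ and $\chi$ take the following values.
\[
\begin{array}{c|ccc}
 &\text{cell }(1,1)&\text{cell }(1,2)&\text{other cells}\\\hline
\psi&3/(49t)&-6/(49t)&0\\
\chi&5/(7t)&4/(7t)&0
\end{array}
\]
Hence $\E(\psi\chi)=6/(343t)+O(1)$. By \eqref{eq:expansion}, both biases equal
\[
-\frac1x\Big(\frac6{343}+O\big(t+x^{-1/2}\big)\Big).
\]
Since $6/343>1/60$, the result holds for $C_0$ large enough.
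\end{proof}

Taking $x=C_0$ shows that the worst-case bias of the normalized $\ARI$ and $\MARI$ does not tend to $0$ as $n$ grows. The bound $8/n$ has therefore no counterpart in terms of $n$ alone.

\section{Conclusion}

Under the multinomial model, the bias of the Adjusted Rand Index can now be described both before and after normalization.
\begin{itemize}
\item Before normalization, the range of the bias is known exactly for every $n$. The constant $8$ becomes $1/2$, and $27/64$ asymptotically.
\item After normalization, $n$ must be replaced by the effective sample size $N$. The $\ARI$ and the $\MARI$ then both have a worst-case bias of order $1/N$.
\item The smallest worst-case bias compatible with a bounded risk is $e^{-\Theta(N)}$ for large $N$, around every table. The $\DARI$ attains it in linear time, with the first-order precision of the $\ARI$.
\end{itemize}
We have not optimized $\Lambda$, and the exact constant in the exponent remains open. The $\DARI$ may also fall outside $[-1,1]$, and we make no claim about its numerical performance for small $N$.

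\begin{thebibliography}{99}
\small

\bibitem[Brown and Low(1996)]{brown1996}
L.~D. Brown and M.~G. Low. A constrained risk inequality with applications to nonparametric functional estimation. \emph{Annals of Statistics}, 24:2524--2535, 1996.

\bibitem[Chang and Kuchibhotla(2026)]{chang2026}
W.~Chang and A.~K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470, 2026.

\bibitem[Chopin et~al.(2024)]{chopin2024}
N.~Chopin, F.~R. Crucinio, and S.~S. Singh. Towards a turnkey approach to unbiased Monte Carlo estimation of smooth functions of expectations. arXiv:2403.20313, 2024.

\bibitem[de~la Pe\~na and Montgomery-Smith(1995)]{delapena1995}
V.~H. de~la Pe\~na and S.~J. Montgomery-Smith. Decoupling inequalities for the tail probabilities of multivariate $U$-statistics. \emph{Annals of Probability}, 23:806--816, 1995.

\bibitem[Gates and Ahn(2017)]{gates2017}
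A.~J. Gates and Y.-Y. Ahn. The impact of random models on clustering similarity. \emph{Journal of Machine Learning Research}, 18:1--28, 2017.

\bibitem[Gin\'e et~al.(2000)]{gine2000}
E.~Gin\'e, R.~Lata{\l}a, and J.~Zinn. Exponential and moment inequalities for $U$-statistics. In \emph{High Dimensional Probability II}, pages 13--38. Birkh\"auser, 2000.

\bibitem[Godsil and Royle(2001)]{godsil2001}
C.~Godsil and G.~Royle. \emph{Algebraic Graph Theory}. Springer, 2001.

\bibitem[Hoeffding(1948)]{hoeffding1948}
W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics}, 19:293--325, 1948.

\bibitem[Hubert and Arabie(1985)]{hubert1985}
L.~Hubert and P.~Arabie. Comparing partitions. \emph{Journal of Classification}, 2:193--218, 1985.

\bibitem[Jiao and Han(2020)]{jiao2020}
J.~Jiao and Y.~Han. Bias correction with jackknife, bootstrap, and Taylor series. \emph{IEEE Transactions on Information Theory}, 66, 2020. arXiv:1709.06183.

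\bibitem[Koltchinskii and Li(2023)]{koltchinskii2023}
V.~Koltchinskii and M.~Li. Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129, 2023.

\bibitem[Lippitt et~al.(2026)]{lippitt2026}
W.~L. Lippitt, E.~J. Bedrick, and N.~E. Carlson. Adjusted similarity measures and a violation of expectations. arXiv:2601.10641, 2026.

\bibitem[Moka et~al.(2019)]{moka2019}
S.~Moka, D.~P. Kroese, and S.~Juneja. Unbiased estimation of the reciprocal mean for non-negative random variables. arXiv:1907.01843, 2019.

\bibitem[Morey and Agresti(1984)]{morey1984}
L.~C. Morey and A.~Agresti. The measurement of classification agreement: an adjustment to the Rand statistic for chance agreement. \emph{Educational and Psychological Measurement}, 44:33--37, 1984.

\bibitem[Paninski(2003)]{paninski2003}
L.~Paninski. Estimation of entropy and mutual information. \emph{Neural Computation}, 15:1191--1253, 2003.

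\bibitem[Polyanskiy et~al.(2017)]{polyanskiy2017}
Y.~Polyanskiy, A.~T. Suresh, and Y.~Wu. Sample complexity of population recovery. In \emph{Conference on Learning Theory}, 2017.

\bibitem[Rand(1971)]{rand1971}
W.~M. Rand. Objective criteria for the evaluation of clustering methods. \emph{Journal of the American Statistical Association}, 66:846--850, 1971.

\bibitem[Ransford(1995)]{ransford1995}
T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem[Robbins and Monro(1951)]{robbins1951}
H.~Robbins and S.~Monro. A stochastic approximation method. \emph{Annals of Mathematical Statistics}, 22:400--407, 1951.

\bibitem[Romano et~al.(2016)]{romano2016}
S.~Romano, N.~X. Vinh, J.~Bailey, and K.~Verspoor. Adjusting for chance clustering comparison measures. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Simpson(1949)]{simpson1949}
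E.~H. Simpson. Measurement of diversity. \emph{Nature}, 163:688, 1949.

\bibitem[Skorski(2020)]{skorski2020}
M.~Skorski. Concentration bounds for the collision estimator. arXiv:2006.07366, 2020.

\bibitem[Steinley and Brusco(2018)]{steinley2018}
D.~Steinley and M.~J. Brusco. A note on the expected value of the Rand index. \emph{British Journal of Mathematical and Statistical Psychology}, 71:287--299, 2018.

\bibitem[Sundqvist et~al.(2023)]{sundqvist2023}
M.~Sundqvist, J.~Chiquet, and G.~Rigaill. Adjusting the adjusted Rand Index: a multinomial story. \emph{Computational Statistics}, 38:327--347, 2023. arXiv:2011.08708.

\bibitem[Withers(1987)]{withers1987}
C.~S. Withers. Bias reduction by Taylor series. \emph{Communications in Statistics -- Theory and Methods}, 16, 1987.

\end{thebibliography}

\end{document}
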